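# Frequency Estimation with One Shuffled Message and a Direct Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

In the shuffle model of differential privacy (DP), frequency estimation over a large domain has error $\tilde\Theta(n^{1/4})$ with one message per user, and nearly logarithmic error with $1+o(1)$ messages. Messages are counted because anonymizing them is expensive. We ask what happens if each user shuffles exactly one message, but may also write to the analyzer directly, under its own name. We show that the optimal maximum error becomes $n^{3/14\pm o(1)}$. The upper bound uses only private coins. Its direct messages are independent of the data, and only $\tilde O(n^{5/7})$ users send one. The lower bound allows arbitrary direct messages, public coins, a different randomizer for every user, and any analyzer. For users who share a randomizer, we also determine the optimal exponent for every budget of direct messages.

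## 1 Introduction

### 1.1 Shuffled messages and direct messages

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mathbf x)\in Y]\le e^\varepsilon\Pr[\mathcal M(\mathbf x')\in Y]+\delta$ for all events $Y$ and all datasets $\mathbf x,\mathbf x'$ that differ in one user's input. In *shuffle-DP*, $\mathcal M(\mathbf x)$ is the multiset of the messages sent by the $n$ users. Producing this multiset takes a mix network or trusted hardware. An ordinary connection to the analyzer needs neither, so it makes sense to count the two kinds of messages separately.

In a *one-shuffle protocol*, user $i$ computes a pair $(c_i,y_i)=\mathcal R_i(x_i;\sigma)$ from its input, its private coins, and a public random string $\sigma$. The *direct message* $c_i$ goes straight to the analyzer, with $c_i=\bot$ meaning that none is sent. The message $y_i$ is shuffled. We require DP of the entire view
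$$\mathcal M(\mathbf x)=\big(\sigma,\ (c_1,\dots,c_n),\ \{y_1,\dots,y_n\}\big).$$
The message alphabets are finite but otherwise unrestricted. A protocol is *symmetric* if all the $\mathcal R_i$ are equal.

### 1.2 Frequency Estimation

Each user holds an element $x_i\in[B]$, and $g_x$ is the number of users holding $x$. A protocol has *error* $\alpha$ if, on every dataset, its estimates satisfy $\max_x|\hat g_x-g_x|\le\alpha$ with probability at least $1-\beta$. In this introduction, $\varepsilon$ is a constant, $n\le B\le n^{O(1)}$, $n^{-O(1)}\le\delta\le1/n$, and $n^{-O(1)}\le\beta\le1/4$.

Ghazi et al. [7] prove that the optimal error of symmetric protocols without direct messages is $\tilde\Theta(n^{1/4})$. Luo, Wang and Yi [11] show that $o(1)$ additional shuffled messages per user reduce it to $\omega(1)\cdot O(\log n)$. Their additional messages are pure noise and say nothing about the sender. This raises a question: *do the additional messages have to be anonymous?*

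We show that non-anonymous messages give a polynomial improvement, and we determine its size (Table 1).

| Protocols | Shuffled, per user | Direct, expected total | Error |
|---|---|---|---|
| [11] | $1+o(1)$ | $0$ | $\omega(1)\cdot O(\log n)$ |
| Symmetric [7] | $1$ | $0$ | $\tilde\Theta(n^{1/4})$ |
| Symmetric (this work) | $1$ | $m\le n^{1/2}$ | $n^{1/4}$ |
| Symmetric (this work) | $1$ | $n^{1/2}\le m\le n^{5/7}$ | $n^{1/3}/m^{1/6}$ |
| Symmetric (this work) | $1$ | $m\ge n^{5/7}$ | $n^{3/14}$ |
| Arbitrary (this work) | $1$ | any | $n^{3/14}$ |

*Table 1. Each of the last four rows is both an upper and a lower bound, up to a factor $n^{o(1)}$ (Theorems 3.4, 4.7 and 4.8; the $n^{1/4}$ upper bound is from [7]).*

Thus the sharp transition at one shuffled message survives direct messages, public coins and asymmetry, but its exponent is $3/14$ rather than $1/4$.

### 1.3 Techniques

The protocol of [11] hashes each input into $b$ bins and hides it under $\tilde O(b)$ noise messages, called the *blanket*. With one shuffled message, a user who sends noise cannot report its input. These losses add variance about $b$ to the hashing variance $n/b$, which leads to error $n^{1/4}$.

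In our protocol, a few users publicly announce a random subset of the domain of density $1/q$. The analyzer credits one count to every element of an announced set. Only users whose input lies in their own set may send noise, so the credit replaces the lost count exactly. The other announcers cancel the credit through their shuffled messages. The blanket now costs variance $b/q$ instead of $b$. However, a cancelling message must name one of $q^2$ sets and one of at least $q^2$ bins, and it needs to be hidden too. This forces $b\ge q^4$, and $n/b+b/q$ is then minimized at $q=n^{1/7}$.

For the lower bound, we follow a random walk from a message to a user who could have sent it as cover, then to a message of that user, and so on. Two walks with common endpoints give a way to reassign messages that the analyzer cannot see but that changes a frequency. Accuracy limits the number of such reassignments. If the error is polynomially below $n^{3/14}$, this forces the required blanket to grow polynomially at each step, until it exceeds the $n$ messages available.

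## 2 Related Work

The closest works are [7] and [11]. We take the hashing framework and the balls-into-bins theorem from [11]. The blanket idea is due to Balle et al. [1], and our announced sets form a Kautz–Singleton code [10]. Other histogram protocols with few messages appear in [6, 8]. Recent work on optimal single-message randomizers [13, 14] has no direct channel.

Direct channels have appeared before. Balle et al. [2] observe that one share in their multi-message summation protocol can bypass the shuffler. Beimel et al. [3] allow public rounds, public coins and non-identical randomizers, and prove a one-round impossibility result for exponentially large domains.

Two ingredients of our Lemma 4.2 adapt known ideas. One is that privacy bounds a user's message distribution by about $n$ times that of the others [4, 5]. The other is that accuracy separates the messages of a fixed input from those of a uniform input [7]. The proof in [7] then passes to the local model. That step is not available here: if the analyzer knows who sent each message, a direct and a shuffled message can be two shares of the input. Our argument therefore uses the shuffling to limit accuracy as well as to describe privacy.

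## 3 The Protocol

### 3.1 Building blocks

We use the following special case of the balls-into-bins theorem.

**Theorem 3.1** ([11]). *Let $0<\varepsilon\le3$ and $0<\delta<1$. Given an $s$-element subset $S$ of $M$ bins, throw one ball uniformly into $S$ and $k$ balls independently and uniformly into all bins, and output the loads. If $k\ge\frac{32\ln(2/\delta)}{\varepsilon^2}\cdot\frac Ms$, then the $(\varepsilon,\delta)$-DP inequality holds for any two such subsets.*

Let $\theta=32\ln(4/\delta)/\varepsilon^2$. The protocol has two parameters $q\ge2$ and $b\ge q^4$, both powers of two, such that
$$\mu:=12\theta bq/n\le1.$$
Put $b'=b/q^2$ and $d=\lceil\log_q\max(B,b)\rceil$, and regard $[B]$ as a subset of the field $\mathbb F=\mathbb F_{q^d}$.

**Hashing.** For $k\in\{b,b'\}$ and $u\in\mathbb F$, let $h^k_u(x)\in[k]$ consist of the first $\log_2k$ coordinates of $ux$ over $\mathbb F_2$. For uniform $u$, two distinct elements collide with probability exactly $1/k$.

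**Announced sets.** View $x\in\mathbb F$ as a polynomial $p_x$ over $\mathbb F_q$ of degree less than $d$. For $a=(a_1,a_2)\in\mathbb F_q^2$, let $\chi_a(x)=\mathbb I[p_x(a_1)=a_2]$. Each element lies in exactly $q$ of these $q^2$ sets. Two distinct elements lie together in fewer than $d$ of them.

The shuffled messages belong to $\mathcal Y=\{0,1,2\}\times\mathbb F\times[b]$, where we identify $[b]$ with $\mathbb F_q^2\times[b']$.

### 3.2 Local randomizer

> **Algorithm 1: Local Randomizer $\mathcal R$**
>
> **Input:** $x\in[B]$. **Output:** a direct message $c$ and a shuffled message $y$.
>
> 1. Choose $u\in\mathbb F$ uniformly.
> 2. With probability $1-\mu$, return $c=\bot$ and $y=(0,u,h_u^b(x))$.
> 3. Otherwise choose $a\in\mathbb F_q^2$ uniformly and set $c=a$.
> 4. If $\chi_a(x)=0$, return $c$ and $y=(1,u,(a,h_u^{b'}(x)))$.
> 5. If $\chi_a(x)=1$, flip a fair coin. On heads, return $c$ and $y=(2,u,(a,h_u^{b'}(x)))$. On tails, return $c$ and a uniform $y\in\mathcal Y$, called a *noise*.

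**Lemma 3.2** (Privacy of $\mathcal R$). *For $0<\varepsilon\le3$ and $0<\delta<1$, the view is $(\varepsilon,\delta)$-DP.*

*Proof.* Suppose the datasets differ at user $n$. Each user sends a noise with probability $\mu/(2q)=6\theta b/n$, whatever its input. Since $\mu\le1$ implies $n\ge4$, the number $k$ of noises from the other users has mean at least $4.5\theta b$. By a Chernoff bound, $\Pr[k<3\theta b]\le e^{-\theta b/4}\le\delta/2$.

Condition on all direct messages, on which of the other users send noises, and on the shuffled messages of the remaining other users. These have the same joint law under both datasets. What is left is $k$ uniform elements of $\mathcal Y$, together with $y_n$.

Under either input, $y_n$ is a mixture of uniform distributions on sets of the form $\{(j,u,f(u)):u\in\mathbb F\}$. Each such set has density $1/(3b)$ in $\mathcal Y$. If $k\ge3\theta b$, Theorem 3.1 gives the $(\varepsilon,\delta/2)$ inequality for every pair of these sets, and hence for the mixtures. Removing the conditioning proves the lemma. ∎

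### 3.3 Analyzer

For a query $x$, define
$$\xi^k_x(u,w)=\frac{\mathbb I[h^k_u(x)=w]-1/k}{1-1/k}.$$
The score of a shuffled message is
$$\varphi_x(0,u,w)=\xi_x^b(u,w),\qquad \varphi_x(j,u,(a,w))=j\big(\xi_x^{b'}(u,w)-\chi_a(x)\big)\quad(j=1,2).$$

> **Algorithm 2: Analyzer $\mathcal A$**
>
> **Input:** the view and an element $x$.
>
> Return $\displaystyle\hat g_x=\sum_{i:\,c_i\ne\bot}\chi_{c_i}(x)+\sum_{i=1}^n\varphi_x(y_i)+\frac{n\mu}{2q^2}$.

**Lemma 3.3** (Accuracy of $(\mathcal R,\mathcal A)$). *The estimates are unbiased, and the error is*
$$O\Big(\sqrt{(n/b+\theta db/q)\log(2B/\beta)}+\log(2B/\beta)\Big).$$

*Proof.* Consider a user with input $v$. Let $T$ be its contribution to the two sums, minus $\mathbb I[v=x]$. In line 2, $T$ has mean $0$ and second moment at most $1/(b-1)$. For the other lines, put
$$\Delta=\xi^{b'}_x(u,h^{b'}_u(v))-\mathbb I[v=x],\qquad\Delta'=\chi_a(x)-\mathbb I[v=x].$$
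Then $T=\Delta$ in line 4. In line 5, $T=2\Delta-\Delta'$ on heads, and $T=\Delta'+\varphi_x(y)$ on tails. We have:

1. $\Delta$ is independent of $a$ and of the coin, has mean $0$, and has second moment $O(1/b')=O(1/q^2)$.
2. In line 5, $\Delta'\neq0$ requires $v\ne x$ and $\chi_a(v)=\chi_a(x)=1$. This holds for fewer than $d$ values of $a$.
3. For a noise $y$, $\varphi_x(y)$ has mean $-1/q$ and second moment $O(1/q)$.

The two occurrences of $\Delta'$ cancel in expectation, so $\mathbb E[T]=-\mu/(2q^2)$. Also $|T|=O(1)$ and $\mathbb E[T^2]=O(1/b+\mu d/q^2)$. Bernstein's inequality and a union bound over $x$ finish the proof. ∎

**Theorem 3.4.** *In the parameter range of Section 1.2, there is a symmetric private-coin $(\varepsilon,\delta)$-DP one-shuffle protocol with error $O(n^{3/14}\log^{11/14}n)$ and $\tilde O(n^{5/7})$ direct messages in expectation. For $n^{1/2}\le m\le n^{5/7}$, error $\tilde O(n^{1/3}/m^{1/6})$ is achievable with at most $m$ direct messages in expectation.*

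*Proof.* We may assume $\varepsilon\le3$. For the first claim, take $q=\Theta((n/\theta)^{1/7})$ and $b=q^4$. Then $d=O(1)$ and $n/b+\theta b/q=O(n^{3/7}\theta^{4/7})$.

For smaller $q$, take $b=\Theta(\sqrt{nq/\theta})$. The error is $\tilde O((n/q)^{1/4})$, and $n\mu=\Theta(\sqrt{\theta nq^3})$. Choose the largest $q$ with $n\mu\le m$. If even $q=2$ is too large, then $m=\tilde O(\sqrt n)$, and the $\tilde O(n^{1/4})$ protocol of [7] suffices. ∎

**Remark.** In Algorithm 1, messages have $O(\log n)$ bits, and a query takes $\tilde O(n)$ time. Since $c_i$ is independent of the data, user $i$ can instead read it from the $i$-th block of $\sigma$. This gives an asymmetric public-coin protocol with the same error and no direct messages.

## 4 Lower Bounds

Fix constants $\varepsilon>0$ and $0<\kappa\le1/20$, and let $\delta\le1/n$, $\beta\le1/4$ and $B\ge n$. By restricting the domain, we assume $B=n$. Consider $(\varepsilon,\delta)$-DP one-shuffle protocols, for an infinite sequence of values of $n$, whose error satisfies $1\le\alpha^2\le n^{1/2-\kappa}$. Put
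$$V=\alpha^2,\qquad b=n/V,\qquad\eta=V/b\le n^{-2\kappa},\qquad\ell=\ln n.$$
We write $A\lesssim A'$ for $A\le\ell^{O(1)}A'$, where the exponent depends only on $\varepsilon$ and $\kappa$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

### 4.1 A switching lemma

The following definitions refer to a fixed value of $\sigma$. A *label* is a pair $a=(i,c)$, and it *belongs to* user $i$. Let
$$P_x(a,y)=\tfrac1n\Pr[\mathcal R_i(x;\sigma)=(c,y)].$$
This is a probability distribution. Denote its marginals by $\pi_x(a)$ and $Q_x(y)$, and denote the averages of $P_x$ and $\pi_x$ over $x\in[B]$ by $\bar P$ and $\pi$.

An *edge* is a triple $e=(a,x,y)$, and we put $P(e)=P_x(a,y)/B$. If the inputs are drawn independently from a distribution $D$, each user independently realizes one edge. The edge $e$ is realized with probability
$$\Lambda(e)=nD(x)P_x(a,y).$$
Call $D$ *good* if, on such inputs, all estimates are within $\alpha$ of the realized frequencies with probability at least $2/3$.

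A *$z$-switch* is a pair $(\mathbf e,\mathbf e')$ of $k$-tuples of edges such that:

- both tuples have the same $k$ labels, which belong to distinct users;
- both have the same multiset of shuffled messages;
- the input $z$ occurs exactly once more in $\mathbf e'$ than in $\mathbf e$.

**Lemma 4.1** (Switching). *Let $D$ be good, let $k=O(1)$, and let $\tau$ be a measure on $z$-switches. Suppose that for every nonempty $S\subseteq[k]$, the marginals of $\tau$ on $\mathbf e_S$ and on $\mathbf e'_S$ are pointwise at most $K\Lambda^{\otimes|S|}$. Then $\tau$ has total mass $O(KV)$.*

*Proof.* Let $Z$ be the conditional expectation of $\exp(\mathrm i(\hat g_z-g_z)/(2\alpha))$ given all $n$ realized edges. Then $|Z|\le1$ and $|\mathbb EZ|\ge\frac23\cos\frac12-\frac13>\frac14$.

The Hoeffding decomposition ([9]; see [12, §8.3]) writes a function of independent variables as an orthogonal sum with one term for each subset of the variables. Conditioning on some of the variables retains exactly the terms that involve only those variables. So there is a function $f$, defined on sets of edges of distinct users, such that
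$$\mathbb E[Z\mid\mathbf e\text{ is realized}]=\mathbb EZ+\sum_{S\ne\emptyset}f(\mathbf e_S),\qquad\sum_A|f(A)|^2\prod_{e\in A}\Lambda(e)\le1.$$

A switch leaves the view unchanged and increases $g_z$ by one. Hence $\mathbb E[Z\mid\mathbf e']=e^{-\mathrm i/(2\alpha)}\mathbb E[Z\mid\mathbf e]$, which implies
$$\sum_{S\ne\emptyset}\big(|f(\mathbf e_S)|+|f(\mathbf e'_S)|\big)\ge|\mathbb EZ|\cdot|1-e^{-\mathrm i/(2\alpha)}|\ge\frac1{16\alpha}.$$
Square this, apply Cauchy–Schwarz, and integrate against $\tau$. The total mass is at most $256\cdot4^{k+1}k!\,K\alpha^2$. ∎

### 4.2 Fixing the public coins

Let $\omega(y)$ be the $\lceil B/\ell\rceil$-th smallest of the numbers $nQ_z(y)$, $z\in[B]$. It plays the role of the blanket. For every $y$, all but a $1/\ell$ fraction of the $z$ satisfy $nQ_z(y)\ge\omega(y)$. Consequently,
$$\sum_y\omega(y)\le2n.\tag{1}$$
Let $C=4e^\varepsilon$. Given a set $X\subseteq[B]$, call an edge $(a,x,y)$ *regular* if
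$$x\in X,\qquad\pi_x(a)\le C\pi(a),\qquad P_x(a,y)\le C\pi(a)\omega(y).$$

**Lemma 4.2.** *There are a value of $\sigma$ and a set $X$ of size $(1-o(1))B$ with the following properties.*

*(a) For distinct $z,w\in X$ there are a number $s(z,w)\ge1$ and a good $D$ with $D\ge1/(2B)$ everywhere and $D(z),D(w)\ge1/s(z,w)$. Moreover, $\sum_{z\ne w\in X}s(z,w)^2\lesssim B^2$.*

*(b) For $x\in X$ and $h\ge1$, the set $\{P_x\le h\bar P\}$ has $P_x$-mass $\lesssim hV/n$.*

*(c) There is a set $\mathcal B$ of edges with $P(\mathcal B)\lesssim V/n$ such that every edge $(a,x,y)\notin\mathcal B$ has $\pi_x(a)\le C\pi(a)$, and is regular if $x\in X$.*

*Proof.* **Privacy.** Fix $x,z$ and a set $A$ of pairs $(a,y)$, which may depend on $\sigma$. Let all users except $i$ hold $z$, and consider the event that $((i,c_i),y)\in A$ for some shuffled message $y$. Compare the inputs $x$ and $x'$ for user $i$. Under $x$, count only the user's own message. Under $x'$, take a union bound over all messages. Averaging over $i$ and $x'$ gives
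$$\mathbb E_\sigma P_x(A)\le e^\varepsilon\,\mathbb E_\sigma\sum_{(a,y)\in A}\big(\bar P(a,y)+n\pi(a)Q_z(y)\big)+\delta.$$
So the set $A_{x,z}=\{P_x>2e^\varepsilon(\bar P+n\pi Q_z)\}$ has $\mathbb E_\sigma P_x(A_{x,z})\le2\delta$.

Every pair in $A_x=\{P_x>2e^\varepsilon(\bar P+\pi\omega)\}$ lies in $A_{x,z}$ for at least $B/\ell$ values of $z$. Hence $\mathbb E_\sigma P_x(A_x)\le2\ell\delta$. Applying privacy to $c_i$ alone shows likewise that $A'_x=\{\pi_x>2e^\varepsilon\pi\}$ has $\mathbb E_\sigma\pi_x(A_x')\le2\delta$. By Markov's inequality, with probability at least $15/16$ over $\sigma$,
$$\mathbb E_x\big[P_x(A_x)+\pi_x(A'_x)\big]\le64\ell/n.\tag{2}$$

**Accuracy.** Draw $v_1,\dots,v_n$ independently and uniformly from $[B]$. With $H=\sum_{j\le n}1/j$, form the half-Zipfian distribution
$$D_v(x)=\frac1{2B}+\sum_{j:\,v_j=x}\frac1{2Hj}.$$
Since $\beta\le1/4$, $D_v$ is good with probability at least $1/4$ over $(\sigma,v)$. So, with probability at least $1/8$ over $\sigma$, we have $\Pr_v[D_v\text{ is good}]\ge1/8$. Fix such a $\sigma$ that also satisfies (2).

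**Part (a).** Let $s(z,w)\le2B$ be the minimum of $1/\min(D_v(z),D_v(w))$ over good $D_v$. For each power of two $k\in[\ell,n]$, let $G_k$ be the graph joining $z\ne w$ when $s(z,w)>2Hk$. If $D_v$ is good, no two of $v_1,\dots,v_k$ are adjacent in $G_k$. So this last event has probability at least $1/8$.

Let $X_k$ be the set of vertices of degree at most $6B/k$, and let $\gamma=1-|X_k|/B$. The first $k/2$ samples all lie in $X_k$ with probability at most $e^{-\gamma k/2}$. If one of them does not, the next $k/2$ samples miss its neighbors with probability at most $e^{-3}$. Thus $1/8\le e^{-\gamma k/2}+e^{-3}$, which gives $\gamma\le6/k$.

Let $W$ count the pairs $i<j\le k$ for which $v_i,v_j$ are adjacent and both lie in $X_k$. The degree bound gives $\operatorname{Var}W\le13\,\mathbb EW$. By Chebyshev's inequality, $1/8\le\Pr[W=0]\le13/\mathbb EW$. So $X_k$ contains $O(B^2/k^2)$ adjacent pairs.

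The set $X=\bigcap_kX_k$ omits at most $12B/\ell$ elements. For each $k$, its pairs with $2Hk<s\le4Hk$ contribute $O(H^2B^2)$ to $\sum s^2$. All other pairs have $s\le4H\ell$. This proves (a). By Markov's inequality, we can delete $o(B)$ further elements so that every $x\in X$ has a good $D_v$ with $D_v(x)\gtrsim1$.

**Part (b).** Let $\bar P_{-x}=\bar P-P_x/B$. Give each pair $(a,y)$ the weight $n\min(P_x,\bar P_{-x})(a,y)$. Divide this weight among the $x$-switches $((a,x',y),(a,x,y))$ with $x'\ne x$, in proportion to $P_{x'}(a,y)$. For the distribution $D_v$ just found, both marginals are $\lesssim\Lambda$. Lemma 4.1 gives
$$\sum\min(P_x,\bar P)\le\sum\min(P_x,\bar P_{-x})+1/B\lesssim V/n.$$
On the set $\{P_x\le h\bar P\}$ we have $P_x\le h\min(P_x,\bar P)$, and (b) follows.

**Part (c).** Let $\mathcal B$ consist of the edges with $(a,y)\in A_x$, those with $a\in A_x'$, and those with $x\in X$ and $P_x(a,y)\le C\bar P(a,y)$. Its mass is bounded by (2) and (b). Any other edge with $x\in X$ satisfies $P_x\le\frac C2(\bar P+\pi\omega)\le\frac12P_x+\frac C2\pi\omega$, so it is regular. ∎

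### 4.3 A random walk through the blanket

Draw $(a_0,u_0,y_0)\sim P$, and call $r=a_0$ the *root*. Step $t\ge1$ of the walk has two parts.

1. Draw $z_t\in[B]$ uniformly, and draw $a_t\sim P_{z_t}(\cdot\mid y_{t-1})$. If this is undefined, draw $a_t\sim\pi$.
2. Draw $(u_t,y_t)\sim P(\cdot\mid a_t)$.

We call $(a_t,z_t,y_{t-1})$ *backward edge $t$*, and $(a_t,u_t,y_t)$ *forward edge $t$*. We write $p(\cdot\mid\cdot)$ for the conditional laws of this process. Say that $y_t$ is *$N$-spread* if $p(y_t\mid r)\lesssim\omega(y_t)/N$ w.h.p.

We use two elementary facts about random variables $Y,W$.

- **(F1)** For any conditional distribution $p'$, w.h.p. $p(Y\mid W)\ge p'(Y\mid W)/\ell$. Indeed, the violating values have total probability at most $1/\ell$.
- **(F2)** If an event $A$ holds w.h.p., then w.h.p. $p(Y,A\mid W)\ge p(Y\mid W)/2$. This is Markov's inequality applied to $\Pr[\text{not }A\mid Y,W]$.

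**Lemma 4.3** (One step). *Forward edge $0$ is regular w.h.p., and $y_0$ is $b$-spread. If $y_{t-1}$ is $N$-spread with $N\ge b$, then w.h.p. both edges of step $t$ are regular, $nQ_{z_t}(y_{t-1})\ge\omega(y_{t-1})$, and*
$$B\,p(z_t\mid r,a_t)\,p(y_t\mid a_t)\lesssim\frac VN\omega(y_t),\qquad p(y_t\mid a_t)\lesssim\frac VN\omega(y_t).\tag{3}$$

*Proof.* Backward inputs are uniform. For a forward edge outside $\mathcal B$, we have $p(u\mid a)=\pi_u(a)/(B\pi(a))\le C/B$. Since $X$ omits $o(B)$ elements, an edge of the walk that avoids $\mathcal B$ w.h.p. is therefore regular w.h.p.

This applies to forward edge $0$. By Lemma 4.2(b), w.h.p. $\bar P(r,y_0)\lesssim P_{u_0}(r,y_0)/b\le C\pi(r)\omega(y_0)/b$. So $y_0$ is $b$-spread.

Now let $A$ be the event that the spread inequality holds at $y_{t-1}$ and that $nQ_{z_t}(y_{t-1})\ge\omega(y_{t-1})$. It holds w.h.p., because $z_t$ is independent of the past. For all $r$ and $z$,
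$$p(a_t=a,\ y_{t-1}=y,\ A\mid r,z_t=z)\lesssim\frac nNP_z(a,y).\tag{4}$$
So, on $A$, the backward edge lies in $\mathcal B$ with probability $\lesssim V/N\le\eta$. Let $A'$ be the event that $A$ holds and this edge is regular. Summing (4) over $y$ gives
$$p(a_t=a,\ A'\mid r,z_t=z)\lesssim\frac nN\pi(a).\tag{5}$$
On $A'$, the law of the forward edge is thus $\lesssim(n/N)P$, so it too is regular w.h.p.

By (5) and (F2), w.h.p.
$$p(a_t\mid r,z_t)\lesssim(n/N)\pi(a_t).\tag{6}$$
Let $\rho=p(a_t\mid r)/\pi(a_t)$. By (F1) and (6), w.h.p. $1/\ell\le\rho\lesssim n/N\le V$. Cover this range by $O(\ell)$ intervals $(\rho_0/2,\rho_0]$. On the event that $\rho$ lies in one of them, the forward edge has law at most $\rho_0P$.

Apply Lemma 4.2(b) with $h=n/(\rho_0VL)$, where $L$ is a sufficiently large power of $\ell$. Here $h\ge1$ because $n/V^2\ge n^{2\kappa}$. After a union bound over the intervals, w.h.p. $\bar P(a_t,y_t)<P_{u_t}(a_t,y_t)/h$. Regularity and (6) now give
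$$p(y_t\mid a_t)\lesssim\frac{\rho V}n\omega(y_t)\lesssim\frac VN\cdot\frac{p(a_t\mid r)}{p(a_t\mid r,z_t)}\,\omega(y_t).$$
By Bayes' rule, this is the first inequality in (3). The second follows because $Bp(z_t\mid r,a_t)\ge1/\ell$ w.h.p., by (F1). ∎

Fix $t$ with $1\le t\le\lceil1/\kappa\rceil$. Suppose that $y_i$ is $N_i$-spread for each $i<t$, where $N_i\ge b$. Let $E$ be the event that these spread inequalities hold, together with the regularity, the bound $nQ\ge\omega$, and the second inequality in (3) at every step up to $t$. It holds w.h.p.

Let $\nu_z(\cdot\mid r)$ be the law of the walk given $r$ and $z_t=z$, restricted to $E$ without renormalizing. Define $\nu^-_z$ in the same way for the walk stopped at $a_t$, dropping the conditions on forward edge $t$. Both measures vanish if $z\notin X$. Call a weight function $\lambda$ on roots *admissible* if $0\le\lambda\le n\pi$ and $\sum_r\lambda(r)\le b$.

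**Lemma 4.4** (Marginals). *Let $D\ge1/(2B)$ and $D(z)\ge1/s$, and let $\lambda$ be admissible. The following hold for both $\nu_z$ and $\nu_z^-$.*

*(a) For every $r$, the marginal on any $j\ge1$ of the backward edges is $\lesssim(s/b)\Lambda^{\otimes j}$.*

*(b) When the root is weighted by $\lambda$, the marginal on any $j\ge1$ of the forward edges is $\lesssim\Lambda^{\otimes j}$.*

*(c) For every $r$, the walks in which one of $a_1,\dots,a_t$ belongs to a given user have mass $\lesssim1/b$. Those in which two of $a_0,\dots,a_t$ belong to the same user have mass $\lesssim\eta$. Those in which a given element occurs as an input other than $z_t$ have mass $\lesssim1/B$.*

*Proof.* In each estimate we keep only the conditions of $E$ that concern the variables being sampled. Note that $nP\le2\Lambda$ and $nP_z(a,y)\le s\Lambda(a,z,y)$. The factor $s$ is needed only for backward edge $t$, so it occurs at most once.

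(a) Apart from this factor, the first selected edge has law $\lesssim\Lambda/b$, by (4). For a later selected edge $i$, condition on the walk up to $a_{i-1}$. Regularity bounds the probability of $y_{i-1}=y$ by $C\omega(y)$. Then $a_i=a$ has probability at most $nP_{z_i}(a,y)/\omega(y)$. So this edge has conditional law $\lesssim\Lambda$. Multiply these bounds.

(b) Forward edge $0$ has weight at most $nP$, since $\lambda\le n\pi$. If the first selected edge has index $i\ge1$, then (5) bounds its law by $\lesssim\Lambda/b$ for every root, and $\sum\lambda\le b$. For a later selected edge $i$, condition on the walk up to $y_{i-1}$. Regularity of backward edge $i$ bounds the probability of $a_i=a$ by $Cn\pi(a)$. So the forward edge has conditional law at most $CnP$.

(c) The labels of one user have total mass $1/n$ under every $P_x$. The first claim therefore follows from (4). For the second, condition on the walk up to $a_{i-1}$. On $E$ we have $p(y_{i-1}\mid a_{i-1})\lesssim\eta\,\omega(y_{i-1})$. As in (a), the pair $(a_i,y_{i-1})$ then has law $\lesssim\eta nP_{z_i}$, so $a_i$ belongs to any given user with probability $\lesssim\eta$. For the last claim, each input other than $z_t$ takes a given value with probability at most $C/B$. ∎

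### 4.4 Any number of direct messages

In this subsection, $V=n^{3/7-\kappa}$. Put $\Gamma=n^\kappa$ and $N_t=b\Gamma^t$. Then
$$\Gamma\eta\le1,\qquad1/b\le\eta^2,\qquad V\eta^3=\Gamma^{-7}.\tag{7}$$
Assume that $y_i$ is $N_i$-spread for all $i<t$. We will show that $y_t$ is $N_t$-spread.

Let $\hat\nu_z(y\mid r)$ equal $\nu_z(y_t=y\mid r)$ if this is at least $\omega(y)/(2\ell N_t)$, and $0$ otherwise. Define the *overlap*
$$\Phi_r(z,w)=\sum_y\min\big(\hat\nu_z(y\mid r),\hat\nu_w(y\mid r)\big)\le1.$$

**Lemma 4.5** (Overlaps). *For independent $r\sim\pi$ and uniform $z,w\in[B]$, we have $\mathbb E[\Phi_r(z,w)^2]\lesssim(\Gamma\eta)^2$.*

*Proof.* Fix distinct $z,w\in X$, and take $s=s(z,w)$ and $D$ from Lemma 4.2(a). We claim that every admissible $\lambda$ satisfies
$$\sum_r\lambda(r)\Phi_r(z,w)\lesssim\Gamma Vs.\tag{8}$$

Consider two walks $I,I'$ with the same root $r$ and the same last message $y$, such that $\hat\nu_z(y\mid r)$ and $\hat\nu_w(y\mid r)$ are both positive. Give the pair the weight
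$$\tau(I,I')=\frac{\lambda(r)\,\nu_z(I\mid r)\,\nu_w(I'\mid r)}{\max(\hat\nu_z(y\mid r),\hat\nu_w(y\mid r))}.$$
The total mass of $\tau$ is the left side of (8). Its marginals on $I$ and $I'$ are at most $\lambda\nu_z$ and $\lambda\nu_w$.

Now sum out the last forward edge of $I'$, whose message is determined by $I$. By (3), this contributes a factor $\lesssim V\omega(y)/N_{t-1}$. The denominator is at least $\omega(y)/(2\ell N_t)$. So the joint marginal of $I$ and the rest of $I'$ is
$$\lesssim\Gamma V\cdot\lambda(r)\,\nu_z(\cdot\mid r)\otimes\nu_w^-(\cdot\mid r).\tag{9}$$
The same holds with the two walks exchanged.

Let $\mathbf e$ consist of the forward edges of $I$ and the backward edges of $I'$. Let $\mathbf e'$ consist of the forward edges of $I'$ and the backward edges of $I$. These tuples have the same $2t+1$ labels and the same multiset of messages. They form a $z$-switch unless one of the following happens.

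- The element $z$ occurs as an input other than $z_t$ in $I$, or anywhere in $I'$. By Lemma 4.4(c), this has mass $\lesssim b/B\le1$.
- Two labels of one walk belong to the same user. This has mass $\lesssim b\eta=V$.
- Two non-root labels of different walks belong to the same user. By (9) and Lemma 4.4(c), this has mass $\lesssim\Gamma V\cdot b\cdot(1/b)=\Gamma V$.

Discard these pairs. A subtuple of $j$ edges taken from one walk has marginal $\lesssim s\Lambda^{\otimes j}$, by Lemma 4.4(a,b). A subtuple meeting both walks has marginal $\lesssim\Gamma V(s/b)\Lambda^{\otimes j}\le s\Lambda^{\otimes j}$, by (9), Lemma 4.4(a,b) and (7). So Lemma 4.1 bounds the remaining mass by $\lesssim sV$. This proves (8).

Let $W\lesssim\Gamma Vs$ be the upper bound in (8), and let $R=\{r:\Phi_r(z,w)>W/b\}$. If $n\pi(R)\ge b$, then $\lambda=b\,\pi(\cdot\mid R)$ is admissible and violates (8). Hence $n\pi(R)<b$, so $\lambda=n\pi\mathbb I_R$ is admissible. This gives
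$$\mathbb E_r[\Phi_r(z,w)^2]\le(W/b)^2+W/n\lesssim(\Gamma\eta s)^2,$$
where we used $V/n=1/b\le\eta^2$. Finally, average over $z,w$ using Lemma 4.2(a). The diagonal $z=w$ contributes at most $1/B\le\eta^2$. ∎

**Lemma 4.6** (Growth). *The message $y_t$ is $N_t$-spread.*

*Proof.* Write $a,z,y$ for $a_t,z_t,y_t$. Let $U$ be the event $p(y\mid r)>\omega(y)/N_t$. We show that $\Pr[U]=o(1)$.

By (F1) and (F2), w.h.p. $\nu_z(y\mid r)\ge p(y\mid r,z)/2\ge p(y\mid r)/(2\ell)$. On $U$, this implies $\hat\nu_z(y\mid r)=\nu_z(y\mid r)$. We also always have $p(y\mid r,z)\le Bp(y\mid r)$. Together with (3), this shows that $U$ is covered, up to probability $o(1)$, by $O(\ell)$ events $J$ of the form
$$F\,p(y\mid r)\le\hat\nu_z(y\mid r)\le p(y\mid r,z)\le4F\,p(y\mid r),\tag{10}$$
$$B\,p(z\mid r,a)\,p(y\mid a)\le M\,p(y\mid r).\tag{11}$$
Here $F$ is a power of two and $M\lesssim\Gamma V$. Fix one such $J$. Let $Y_{r,z,w}$ be the set of $y$ for which both $\hat\nu_z(y\mid r)$ and $\hat\nu_w(y\mid r)$ are at least $Fp(y\mid r)$. Then $p(Y_{r,z,w}\mid r)\le\Phi_r(z,w)/F$.

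First, (10) gives
$$\Pr[J]\le4F\,\mathbb E_r\sum_yp(y\mid r)\Pr_z\big[\hat\nu_z(y\mid r)\ge Fp(y\mid r)\big],$$
where $z$ is uniform. By Cauchy–Schwarz,
$$\Pr[J]^2\le16F^2\,\mathbb E\big[p(Y_{r,z,w}\mid r)\big]\le16F\,\mathbb E[\Phi].\tag{12}$$

Second, $z$ and $y$ are independent given $(r,a)$. Draw conditionally independent copies $w$ of $z$ and $y'$ of $y$. By two applications of Cauchy–Schwarz, all four pairs in $\{z,w\}\times\{y,y'\}$ satisfy $J$ with probability at least $\Pr[J]^4$. In that case $y,y'\in Y_{r,z,w}$.

To bound this probability from above, use (11) to replace the conditional probability of $(w,y')$ by $Mp(y'\mid r)/B$. Then sum over $a$, and use (10) to replace $p(z,y\mid r)$ by $4Fp(y\mid r)/B$. This gives
$$\Pr[J]^4\le4FM\,\mathbb E\big[p(Y_{r,z,w}\mid r)^2\big]\le\frac{4M}F\,\mathbb E[\Phi^2].\tag{13}$$

Multiplying (12) and (13) eliminates $F$. By Lemma 4.5 and (7),
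$$\Pr[J]^6\le64M\,\mathbb E[\Phi^2]^{3/2}\lesssim\Gamma^4V\eta^3=n^{-3\kappa}.$$
Summing over the $O(\ell)$ events $J$ gives $\Pr[U]=o(1)$. ∎

**Theorem 4.7.** *Let $\varepsilon$ be a constant, $\delta\le1/n$, $\beta\le1/4$ and $B\ge n$. Every $(\varepsilon,\delta)$-DP one-shuffle protocol for frequency estimation has error at least $n^{3/14-o(1)}$.*

*Proof.* Otherwise, for some constant $0<\kappa\le1/20$ and infinitely many $n$, there is a protocol with $\alpha^2\le n^{3/7-\kappa}$. Increase $\alpha$ so that equality holds. By Lemmas 4.3 and 4.6, $y_t$ is $N_t$-spread for $t=\lceil1/\kappa\rceil$, and $N_t\ge nb$. But by (1), the inequality $p(y_t\mid r)\lesssim\omega(y_t)/N_t$ holds with probability only $\lesssim n/N_t\le1/b$. This is a contradiction. ∎

### 4.5 Few direct messages

**Theorem 4.8.** *In the setting of Theorem 4.7, suppose also that the protocol is symmetric and that $\Pr[c_i\ne\bot]\le m/n$ for every input and every $\sigma$. Then its error is at least $n^{-o(1)}\min(n^{1/4},\,n^{1/3}/m^{1/6})$.*

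*Proof.* It suffices to show that $1\le V\le n^{1/2-\kappa}$ implies $m\gtrsim n^2/V^3$. We take $t=1$ and join two walks at their last label instead of their last message.

Let $\psi_z(a\mid r)$ equal $\nu_z^-(a_1=a\mid r)$ if this is at least $\pi(a)/\ell$, and $0$ otherwise. Then $\mathbb E_{r,z}\sum_a\psi_z(a\mid r)=1-o(1)$. Fix distinct $z,w\in X$, with $s$ and $D$ as in Lemma 4.2(a). Give two walks from $r$ to $a$, with both values of $\psi$ positive, the weight
$$\frac{b\,\pi(r)\,\nu^-_z(I\mid r)\,\nu^-_w(I'\mid r)}{\max(\psi_z(a\mid r),\psi_w(a\mid r))}.$$
They define the tuples $\mathbf e=((r,u,y),(a,w,y'))$ and $\mathbf e'=((r,u',y'),(a,z,y))$. By Lemma 4.4(c), these form a $z$-switch, except on a set of mass $\lesssim V$. By Lemma 4.4(a,b), each single edge has marginal $\lesssim s\Lambda$. By regularity and (4), the marginal of $\mathbf e$ is
$$\lesssim b\,P(r,u,y)\cdot n\pi(a)\cdot\frac nbP_w(a,y')\cdot\frac\ell{\pi(a)}\lesssim s\,\Lambda^{\otimes2}(\mathbf e),$$
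and likewise for $\mathbf e'$. Lemma 4.1 bounds the total weight by $\lesssim sV$. Averaging over $z,w$, with the diagonal contributing at most $1/B\le\eta$, gives
$$\mathbb E_{r,z,w}\sum_a\min\big(\psi_z(a\mid r),\psi_w(a\mid r)\big)\lesssim\eta.\tag{14}$$

If $a=(i,\bot)$, then $\psi_z(a\mid r)\le1/n$ by symmetry. For the other labels, whose total $\pi$-mass is at most $m/n$, (5) gives $\psi_z(a\mid r)\lesssim(n/b)\pi(a)$. So $\psi_z(a\mid r)\le\zeta(a)$ for a function $\zeta$ with $\sum_a\zeta(a)\lesssim1+m/b$.

Since $\min(\psi_z,\psi_w)\ge\psi_z\psi_w/\zeta$, Cauchy–Schwarz shows that the left side of (14) is at least $(1-o(1))/\sum_a\zeta(a)$. Hence $1\lesssim\eta(1+m/b)$. As $\eta\le n^{-2\kappa}$, this forces $m\gtrsim b/\eta=n^2/V^3$. ∎

## 5 Open Problems

We have determined the exponent of the maximum error for $B\ge n$. The main remaining question is the dependence on smaller domains. Our walk needs the domain to stay large compared with the blanket as the blanket grows, so the proof does not extend as it stands.

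Two more technical questions are open. (1) Can the $n^{o(1)}$ loss in Theorem 4.7 be made polylogarithmic? (2) Our protocol needs the announced sets to be random and independent of the dataset. Can user-dependent randomizers beat $n^{1/4}$ in maximum error with neither public coins nor direct messages?

## References

[1] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.

[2] B. Balle, J. Bell, A. Gascón, K. Nissim. Private summation in the multi-message shuffle model. CCS 2020.

[3] A. Beimel, I. Haitner, K. Nissim, U. Stemmer. On the round complexity of the shuffle model. TCC 2020.

[4] L. Chen, B. Ghazi, R. Kumar, P. Manurangsi. On distributed differential privacy and counting distinct elements. ITCS 2021.

[5] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.

[6] A. Cheu, M. Zhilyaev. Differentially private histograms in the shuffle model from fake users. IEEE S&P 2022.

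[7] B. Ghazi, N. Golowich, R. Kumar, R. Pagh, A. Velingker. On the power of multiple anonymous messages. EUROCRYPT 2021. arXiv:1908.11358.

[8] B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh. Private counting from anonymous messages: near-optimal accuracy with vanishing communication overhead. ICML 2020.

[9] W. Hoeffding. A class of statistics with asymptotically normal distribution. Annals of Mathematical Statistics 19, 1948.

[10] W. Kautz, R. Singleton. Nonrandom binary superimposed codes. IEEE Transactions on Information Theory 10, 1964.

[11] Q. Luo, Y. Wang, K. Yi. Frequency estimation in the shuffle model with almost a single message. CCS 2022. arXiv:2111.06833.

[12] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[13] A. Shvets. Growing alphabets in canonical shuffle experiments: likelihood-ratio laws, estimation bounds, and low-budget equivariant design. arXiv:2603.18080, 2026.

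[14] S. Takagi, S. P. Liew. Shuffling-aware optimization for private vector mean estimation. arXiv:2604.28032, 2026.
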